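\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}
\title{Greedy Approval Rules Are Chaotic\\ in Sparse Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  On specially designed elections, one approval can replace the entire
  committee chosen by GreedyCC, GreedyPAV, or Phragm\'en's sequential
  rule. We prove that fragility of this order is typical in a class of
  random elections, as the committee size $k$ grows. These elections
  have boundedly many voter groups and parties, independent approvals
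  with probabilities of order $1/k$, at least $k^{1+\eta}$ voters for a
  fixed $\eta>0$, and between $2k$ and $\mathrm{poly}(k)$ candidates per
  party. For each of the three rules, the following holds with high
  probability. First, if random noise unseats even one of the first
  $99\%$ of the winners, then it unseats $\Omega(k)$ winners. Second, if
  there are $o(k^3)$ voters, then adding a single suitable approval
  replaces $\Omega(k)$ winners. Third, so does random noise of
  polynomially small intensity. In the last two results the replaced
  fraction tends to one as the number of candidates per party and seat
  grows. Under impartial culture with $O(k)$ candidates, every small
  noise that replaces an unbounded expected number of winners of
  approval voting replaces a constant fraction of the winners of the
  greedy rules.
\end{abstract}

\section{Introduction}

We study how GreedyCC, GreedyPAV, and Phragm\'en react to small
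perturbations of a typical election. These rules fill the $k$ seats of a
committee one at a time, and after each choice they lower the influence
of the voters who supported it. Hence every decision affects the later
ones, and an early change may either die out or spread.

Faliszewski, Gawron, and Kusek~\cite{fgk22} examined this issue in the
robustness framework of Bredereck et al.~\cite{bre} and obtained two
results that point in opposite directions:
\begin{enumerate}
\item In the worst case, adding one approval replaces all $k$ members of
  the committee. Under approval voting (AV) it replaces at most
  one~\cite{gf}.
\item In experiments with random elections, random noise, and $k=10$,
  GreedyPAV and Phragm\'en behaved almost exactly like AV.
\end{enumerate}
The worst-case example consists of two perfectly balanced, interlocking
committees, so one could hope that it is an artifact and that the
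experiments show the general picture. We prove that for large committees
this hope fails even under impartial culture, where elections have no
structure at all.

\paragraph{Our Contribution.}
We consider random elections with $n\ge k^{1+\eta}$ voters and
$m\le\mathrm{poly}(k)$ candidates, divided into boundedly many groups
and parties, where each party has at least $2k$ candidates. Approvals are
independent. Their probabilities depend on the group and the party and
are of order $1/k$, so an average voter approves a constant number of
winners. For each of the three rules we show that, with high probability
as $k\to\infty$, the following holds:
\begin{enumerate}
\item \emph{Changes come in avalanches.} If random noise unseats one of
  the first $(1-\gamma)k$ winners, for a fixed $\gamma>0$, then it
  unseats $\Omega(k)$ winners (Theorem~\ref{thm:main}).
\item \emph{Almost every election is a worst case, up to a constant
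    factor.} If $n=o(k^3)$, then there are many approvals such that
  adding any one of them replaces $\Omega(k)$ winners
  (Theorem~\ref{thm:single}).
\item \emph{The rules are chaotic.} Randomly adding or removing about an
  $\eps$ fraction of the approvals replaces $\Omega(k)$ winners as soon
  as $k\min(\sqrt\eps,\eps\sqrt{n/k})\to\infty$
  (Theorem~\ref{thm:noise}). Under impartial culture with $m=O(k)$, this
  very expression bounds the order of the expected number of winners
  replaced under AV (Proposition~\ref{prop:av}).
\end{enumerate}
In the last two results, $\Omega(k)$ improves to $0.99k$, or to any other
fixed fraction below one, if each party has a large enough constant
number of candidates per seat. Our results are asymptotic and the
constants are poor, so they make no prediction for $k=10$. They do show
that the observed similarity to AV cannot persist as the committee grows.

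\paragraph{Related Work.}
The closest works are that of Faliszewski et al.~\cite{fgk22} and its
extended version~\cite{fgk26}, whose theorems concern the worst case.
McMeel and Yoshida~\cite{my} give worst-case $\Omega(k)$ sensitivity
bounds for greedy-like submodular maximization algorithms. Boehmer et
al.~\cite{bfjk} found experimentally that proportional budgeting rules
are less robust to noise than the analogue of AV, and Janeczko and
Faliszewski~\cite{jf} measured how often multiwinner rules tie. Kehne et
al.~\cite{kss} designed randomized proportional rules that are stable.
Probabilistic analyses have addressed other questions, such as recovering
a ground truth~\cite{ckkk}, the likelihood of resoluteness and
proportionality~\cite{xia}, and the coverage achieved by the greedy
algorithm~\cite{bcs}. We know of no earlier proof that any of our three
rules is unstable on random elections.

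Noise sensitivity was introduced by Benjamini, Kalai, and
Schramm~\cite{bks} and was linked to social choice by Kalai~\cite{kal}.
We use the word \emph{chaos} in the spirit of the theory of disordered
systems~\cite{cha}, to mean that vanishing noise changes a nonvanishing
part of the outcome. Two ideas in our proof are borrowed. Testing a
frozen process against a fresh candidate is a form of the cavity
method~\cite{mpv}, and Lemma~\ref{lem:count} is an instance of Tukey's
statistically equivalent blocks~\cite{tuk}. The main new ingredient is
the amplification argument of Section~\ref{sec:amp}.

\section{Preliminaries}

All asymptotic statements refer to $k\to\infty$, and ``with high
probability'' means with probability $1-o(1)$. The letter $c$ denotes
positive constants, which may differ between occurrences. These
constants, and those hidden in asymptotic notation, may depend on the
parameter $\eta$ introduced below (and, in Sections~\ref{sec:single}
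and~\ref{sec:noise}, on $\gamma$).

\subsection{Approval Elections and Multiwinner Rules}

An election has $m$ candidates and $n$ voters, each of whom approves some
of the candidates. The voters who approve a candidate are its
\emph{supporters}. AV selects the $k$ candidates with the most
supporters. The \emph{greedy rules} perform $k$ steps and elect one new
candidate in each (see~\cite{ls} for background).

Under GreedyCC and GreedyPAV, a voter who approves $i$ of the candidates
elected so far has a weight. For GreedyCC it is $1$ if $i=0$ and $0$
otherwise, and for GreedyPAV it is $1/(i+1)$. The next winner is the
candidate whose supporters have the largest total weight.

Under Phragm\'en, voters earn money at unit rate. A candidate is elected
as soon as its supporters jointly own one unit, which they then spend.
Let $T_t$ be the time of the $t$-th purchase and let $y_t(v)$, the
\emph{load} of voter $v$, be the amount spent by $v$ before step $t$.
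Then $0\le y_t(v)\le T_t$ and $\sum_v y_t(v)=t-1$. Step $t$ elects the
candidate whose supporter set $N$ minimizes the purchase time
$(1+\sum_{v\in N}y_t(v))/|N|$, taken to be infinite if $N$ is empty.

All the rules resolve ties using an order over the candidates. Note that
deleting candidates who are not elected in the first $t$ steps does not
affect these steps.

\subsection{Random Elections and Random Noise}

\begin{definition}
  Let $\eta\in(0,1/2]$ be a constant. In an \emph{$\eta$-block model}
  there are $n\ge k^{1+\eta}$ voters, divided into at most $1/\eta$
  groups, and $m\le k^{1/\eta}$ candidates, divided into at most
  $1/\eta$ parties of at least $2k$ candidates each. Every voter approves
  every candidate independently, with a probability from
  $[\eta/k,\,1/(\eta k)]$ that depends only on the group and the party.
  The tie-breaking order is uniformly random.
\end{definition}

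The case of one group and one party is \emph{impartial culture}. There,
by symmetry, the tie-breaking order may as well be fixed. We write
$d=n/k$, so $d\ge k^\eta$ and a candidate has $\Theta(d)$ supporters on
average.

Let $\eps\in[0,\eta]$. \textsc{Add} noise of level $\eps$ inserts each
missing approval independently with probability $\eps/k$, and
\textsc{Remove} noise of level $\eps$ deletes each approval independently
with probability $\eps$. Both change the number of approvals by a
$\Theta(\eps)$ fraction on average, and both keep the tie-breaking order.

We write $E$ for the original election and $E'$ for the perturbed one,
and we call the executions of a greedy rule on them the \emph{first} and
the \emph{second run}. By $W_s$ and $W'_s$ we mean the sets of the first
$s$ winners of these runs, and we let $W=W_k$ and $W'=W'_k$. The runs
\emph{split by step $s$} if $W_s\not\subseteq W'$ or
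$W'_s\not\subseteq W$.

We freely use the Chernoff--Bernstein bounds~\cite{blm}, which also hold
for hypergeometric variables~\cite{hoe}. If $g$ is binomial with mean
$a\ge1$ and success probability at most $1/2$, then Stirling's formula
gives:
\begin{equation}\label{eq:bin}
  c\,a^{-1/2}e^{-O((i-a)^2/a)}\le\Pr[g=i]\le O(a^{-1/2})
  \qquad\text{for integers $i$ with }|i-a|\le a/2.
\end{equation}
Further, by log-concavity, $\Pr[g=i\mid g\ge i]$ is nondecreasing in $i$.

\section{Propagation of a Single Change}

Our main result says that one disagreement between the runs grows to
linear size, provided that a small fraction of the steps remains.

\begin{theorem}\label{thm:main}
  For every $\eta$ and every $\gamma\in(0,1)$ there are constants
  $\beta>0$ and $\alpha_0$ with the following property. Consider
  GreedyCC, GreedyPAV, or Phragm\'en, an $\eta$-block model with $k$
  large enough, and \textsc{Add} or \textsc{Remove} noise of level
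  $\eps\le\eta$. With probability at least $1-\exp(-k^{\eta/10})$, for
  every $s\le(1-\gamma)k$ such that the runs split by step $s$ we have:
  \begin{enumerate}
  \item $|W\setminus W'|\ge\beta k$, and
  \item $|W\setminus W'|\ge k-s-\gamma k$, if each party has at least
    $\alpha_0k$ candidates.
  \end{enumerate}
\end{theorem}

The intuition is as follows. Suppose that $xk$ early winners of the
second run never win in the first one. Many of their supporters keep full
weight in the first run, but are discounted in the second. Another
candidate has about $xd$ such supporters. So, if $xd\ge1$, its two scores
differ by a random amount of order $\sqrt{xd}$, whereas the scores within
a party are spread over a range of order $\sqrt d$. Thus about $\sqrt x\,k$
candidates should change their fate, and iterating $x\mapsto\sqrt x$
quickly leads to a constant.

There are two difficulties. The runs depend on all the candidates in a
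complicated way, and the new disagreements are useful only if they appear
soon and are never repaired. We deal with them in Sections~\ref{sec:types}
and~\ref{sec:amp}, respectively.

\subsection{Types and Thresholds}\label{sec:types}

A voter is \emph{firm} for a candidate if he or she approves it in both
elections, and \emph{loose} if in exactly one. The \emph{type} of a
candidate consists of its set $F$ of firm voters, its set $A$ of loose
voters, and a uniformly random label from $[0,1]$, where higher labels
win ties. Its supporters are $F$ in the smaller election (the one with
fewer approvals) and $F\cup A$ in the larger one.

Types are independent and, within a party, identically distributed. Each
voter independently is firm with probability $\Theta(1/k)$ and loose with
probability $\Theta(\eps/k)$, and the latter probability does not exceed
the former. Our proofs use only this description, so we may exchange the
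roles of $E$ and $E'$.

For GreedyCC and GreedyPAV, let $w_t(v)$ be the weight of voter $v$ in
step $t$ of the first run. For Phragm\'en, let $w_t(v)=1-y_t(v)/T_t$. The
\emph{score} $S_t(\omega)$ of a type $\omega$ is the sum of $w_t(v)$ over
its supporters in $E$, and the \emph{threshold} $\theta_t$ is the score of
the $t$-th winner. Step $t$ ranks all the types, by score (for
Phragm\'en, by purchase time) and then by label. A type \emph{qualifies}
at this step if it ranks at least as high as the winner. For all three
rules, this means that either $S_t(\omega)>\theta_t$, or
$S_t(\omega)=\theta_t$ and the label of $\omega$ is at least that of the
winner.

Let $Z_t$ be the set of types that qualify at one of the first $t$ steps,
and let $Z=Z_k$. The candidates with types in $Z_t$ are exactly the
members of $W_t$. Primed symbols refer to the second run.

When we speak of a party, $\alpha k$ is its size and $\mu$ is the
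distribution of its types. We evaluate $\mu$ with both runs held fixed.
For example, $\mu(Z'\setminus Z)$ is the probability that a fresh
candidate of the party qualifies in the second run but not in the first.
The next lemma lets us study fresh candidates instead of the real ones.

\begin{lemma}\label{lem:count}
  With probability $1-\exp(-\Omega(k^{\eta/8}))$ the following holds for
  every party and all sets $X\subseteq Y$ from the chain:
  \[
    \emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_k\subseteq
    Z\cup Z'_1\subseteq\dots\subseteq Z\cup Z'_k .
  \]
  The number of the party's candidates with types in $Y\setminus X$ is
  $(1\pm k^{-\eta/8})\,\alpha k\,\mu(Y\setminus X)\pm k^{\eta/4}$. The
  same holds with the runs exchanged.
\end{lemma}
\begin{proof}
  We reveal the types of the candidates of all the other parties, and
  then we execute the first run followed by the second one. In each step
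  we sweep through the types from the top of this step's ranking,
  revealing a candidate whenever we reach its type. We stop at the first
  candidate, known earlier or just revealed, that the current run has not
  elected yet. The ranking depends only on the earlier winners, whose
  types are known. The region swept so far passes through the sets of
  the chain and, due to the labels, its measure grows continuously. At
  the end we sweep the remaining types in the order of their labels.

  Suppose that the swept region has measure $z$. Given the history, the
  unrevealed types are independent and distributed as $\mu$ conditioned
  on avoiding this region. Until the next of them is revealed, the sweep
  follows a fixed schedule. So the measure at which this happens is
  distributed as the minimum of independent uniform variables on $[z,1]$,
  one for each unrevealed candidate. Hence the measures at which the
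  candidates are revealed are distributed as the order statistics of
  $\alpha k$ independent uniform points in $[0,1]$.

  Almost surely, the number in the lemma is the number of these points in
  $(\mu(X),\mu(Y)]$. We apply Bernstein's inequality to each interval
  whose ends are multiples of $1/(\alpha k)$, with the stated relative
  error and half the additive one, and we take a union bound. Rounding
  the ends extends the estimate to all intervals.
\end{proof}

Let $V^*$ be the largest group of voters, so $|V^*|\ge\eta n$. Let $V_0$
consist of those voters from $V^*$ who approve no member of $W\cup W'$ in
either election. For $Y\subseteq W\cup W'$, let $V(Y)$ consist of those
voters from $V^*$ who are firm for one member of $Y$ and approve no other
member of $W\cup W'$ in either election. The proofs of the next two
lemmas are in the appendix.

\begin{lemma}\label{lem:voters}
  With probability $1-\exp(-\Omega(k^{\eta/2}))$ the following holds,
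  also with the runs exchanged:
  \begin{enumerate}
  \item[(a)] $|V_0|\ge cn$, and $|V(Y)|\ge c|Y|d$ whenever
    $|Y|\ge k^{1-\eta/2}$.
  \item[(b)] For each $P\subseteq W'\setminus W$, at least $c|P|d$ voters
    from $V^*$ approve a member of $P$ in $E'$ and no member of $W$
    in~$E$.
  \item[(c)] For Phragm\'en, $T_t=\Theta(1/d)$ for all $t$, and
    $T_t-T_i=\Theta((t-i)/n)$ whenever $t-i\ge k^{1-\eta/8}$.
  \end{enumerate}
\end{lemma}

For the rest of this section we fix elections $E$ and $E'$ that satisfy
the conclusions of Lemmas~\ref{lem:count} and~\ref{lem:voters}. The only
remaining randomness is that of a fresh type.

There is a constant $\kappa>0$ such that, in each step of either run,
\emph{a voter who approves none of the earlier winners has weight $1$,
  and every other voter has weight in $[0,1-\kappa]$}. We take $\kappa=1$
for GreedyCC, $\kappa=1/2$ for GreedyPAV, and a constant lower bound on
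$T_1/T_k$ and $T'_1/T'_k$ for Phragm\'en.

The \emph{margin} of a type is the maximum, over the $2k$ steps of both
runs, of its score minus the threshold. Two of these $2k$ steps are
\emph{$\rho$-distant} if at least $\rho k$ candidates are elected before
one of them but not before the other (each in its own run).

\begin{lemma}\label{lem:tails}
  There are constants $B_0$ and $\rho_0>0$ such that for every party,
  with $h=\sqrt{2\ln\alpha}$, we have:
  \begin{enumerate}
  \item[(a)] If $B_0\le B\le\sqrt{\ln k}$, then the types with margin
    above $B\sqrt d$ have measure at most $e^{-cB^2}/\alpha$.
  \item[(b)] If $\rho\le\rho_0$ and $h\ge\rho^{-2}$, then the types that
    qualify at two $\rho$-distant steps have measure at most
    $\rho^2/\alpha$.
  \end{enumerate}
\end{lemma}

\subsection{Amplifying a Disagreement}\label{sec:amp}

Let us fix integers $s\ge0$ and $L=\ell k$ such that $s+5L\le k$ and
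$(\ln\ln k)^{-3}\le\ell\le\ell_0$, where $\ell_0$ is a small enough
constant that depends on $\eta$. Note that $\exp(\ell^{-24})=k^{o(1)}$ and
$\alpha\le k^{1/\eta}$, so sets of measure $\exp(-k^{\Omega(1)})$ are
negligible in all the estimates below.

For $i=1,\dots,5$, let $J_i=\{s+(i-1)L+1,\dots,s+iL\}$ and let $Y_i$ be
the set of candidates that the second run elects in the steps from $J_i$.
Let $I=J_3\cup J_4\cup J_5$. We work with a party that has at least
$\eta L$ members in $Y_4$. By Lemma~\ref{lem:count}, the set $\calG_0$ of
types that qualify in the second run at some step from $J_4$ satisfies:
\begin{equation}\label{eq:g0}
  \mu(\calG_0)\ge\eta\ell/(2\alpha).
\end{equation}

A type is \emph{confined} if it does not qualify in the second run at any
step outside $I$, and it does not qualify in the first run at any step
after $s+5L$. The fate of such a type in both runs is settled by step
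$s+5L$. Lowering the scores of a confined type keeps it confined.

We often vary the number of firm voters in a set $H\subseteq V^*$. As the
voters from $V^*$ are exchangeable under $\mu$, we can generate a type in
two stages. First, we draw $A$, the label, $F\setminus H$, and a uniformly
random order of $H\setminus A$; we call this outcome a \emph{fiber}.
Second, we draw a binomial number $g$ and make the first $g$ voters in the
order firm. For several disjoint sets, the respective numbers are
independent given the fiber.

We first find many confined types in $Z'$, then we make them qualify only
barely, and finally we use them to tell the runs apart.

\begin{lemma}\label{lem:peak}
  There is a set $\calB$, equal either to $\calG_0$ or to the set of all
  types, such that the set $\calG$ of confined types in $\calB\cap Z'$
  with margin at most $\ell^{-4}\sqrt d$ satisfies
  $\mu(\calG)\ge\exp(-\ell^{-8})\mu(\calB)$.
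\end{lemma}
\begin{proof}
  Let $B=\ell^{-3}$. If $h\ge\ell^{-2}$, then we take $\calB=\calG_0$. A
  type from $\calG_0$ that is not confined qualifies at two steps whose
  indices differ by at least $L$, and such steps are $\ell$-distant. By
  Lemma~\ref{lem:tails},
  $\mu(\calG_0\setminus\calG)\le(\ell^2+e^{-cB^2})/\alpha$, and
  by~\eqref{eq:g0} this is at most $\mu(\calG_0)/2$.

  Otherwise $\alpha\le\exp(\ell^{-4}/2)$, and we let $\calB$ contain all
  the types. By Lemma~\ref{lem:voters}(a), there are disjoint sets:
  \[
    H_0\subseteq V_0,\quad H_1\subseteq V(Y_3),\quad
    H_2\subseteq V(Y_5),\quad
    H_3\subseteq V(W_{s+5L}\setminus W'_{s+4L}),
  \]
  each of size at least $c\ell n$. We discard from $\calG_0$ the types with
  margin above $B\sqrt d$, those where $A$ covers more than half of some
  $H_i$, and those where some $|F\cap H_i|$ differs from its mean given
  $A$ by more than $B\sqrt d$. We lose measure $O(\exp(-c\ell^{-6}))$, so
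  at least half of $\mu(\calG_0)$ remains.

  Let $j_1=\lceil2B\sqrt d/\kappa\rceil$ and
  $j_2=\lceil2j_1/\kappa\rceil$. We modify the firm set of each remaining
  type as follows:
  \begin{enumerate}
  \item We remove $j_1$ voters of $H_1$ and add
    $\lceil(1-\kappa)j_1\rceil$ voters of $H_0$. This lowers $S'_t$ by
    more than $B\sqrt d$ for $t\le s+2L$, does not lower $S'_t$ for
    $t\in J_4$, and raises no score by more than $j_1$.
  \item We remove $2j_2$ voters of $H_0$ and add $j_2$ voters of each of
    $H_2$ and $H_3$. This raises no score and does not change $S'_t$ for
    $t\le s+4L$. For $t>s+5L$, it lowers both $S'_t$ (due to $H_2$) and
    $S_t$ (due to $H_3$) by at least $2j_1>j_1+B\sqrt d$.
  \end{enumerate}
  The new type is confined, it still belongs to $\calG_0$, and its margin
  is at most $B\sqrt d+j_1\le\ell^{-4}\sqrt d$. Hence it is in $\calG$.

  On each fiber, our modification translates a vector of four independent
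  binomial variables. Their means are at least $c\ell d$, and their values
  stay within $O(B\sqrt d)$ of the means. By~\eqref{eq:bin}, probabilities
  drop by a factor of at most $\exp(O(B^2/\ell))$. Thus
  $\mu(\calG)\ge\exp(-O(\ell^{-7}))\,\mu(\calG_0)/2\ge\exp(-\ell^{-8})$.
\end{proof}

In both cases $\mu(\calB)\ge\eta\ell/(2\alpha)$, and $\calB$ is
\emph{increasing}: membership in it depends only on the label and the
scores $S'_t$, and it is preserved when these scores grow.

Let $U$ consist of half of the voters from $V_0$. We let
$R=V_0\setminus U$ for GreedyCC, and $R=V(Y_1)$ for the other two rules.
Then $|R|\ge c\ell n$ and:
\begin{equation}\label{eq:tune}
  c\ell\le w'_t(v)\le\kappa\qquad\text{for all }v\in R\text{ and }t\in I.
\end{equation}
Indeed, this weight is $1$ for GreedyCC and $1/2$ for GreedyPAV. For
Phragm\'en it is $(T'_t-T'_i)/T'_t$ for some $i\in J_1$, which is
$\Theta(\ell)$ by Lemma~\ref{lem:voters}(c).

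A type is \emph{$j$-critical} if it is confined, it belongs to $Z'$, and
it would not qualify in the second run at any step from $I$ if its scores
in these steps were lowered by $\kappa j$.

\begin{lemma}\label{lem:crit}
  Let $j$ be an integer with $1\le j\le\sqrt d$. Let $\calT$ be a set of
  types such that membership in $\calT$ does not depend on $F\cap R$ and
  $\mu(\calB\setminus\calT)\le\exp(-\ell^{-9})\mu(\calB)$. Then the
  $j$-critical types in $\calT$ have measure at least
  $\exp(-\ell^{-22})\,j/(\alpha\sqrt d)$.
\end{lemma}
\begin{proof}
  Let $B=\ell^{-10}$. We use the fibers for the set $R$. In a given fiber,
  let $\omega_g$ be the type with $g$ firm voters in $R$, and let $a$ be
  the mean of $g$. We ignore the negligible set of fibers where $A$ covers
  more than half of $R$, so $c\ell d\le a\le O(d)$. As $\calB$ is
  increasing, conditioning on $\calB$ does not raise the probability that
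  $g<a-B\sqrt d$, which is at most $e^{-cB^2}$. So, by
  Lemma~\ref{lem:peak}, at least half of the measure of $\calG$ comes from
  types that lie in $\calT$ and have $g\ge a-B\sqrt d$.

  Consider a fiber that contains such a type. The whole fiber lies in
  $\calT$. Let $g_0$ be the smallest $g$ with $\omega_g\in Z'$, and let
  $g_1$ be the largest $g$ for which $\omega_g$ is confined. By the bound
  on the margin and~\eqref{eq:tune}, removing $O(\ell^{-5}\sqrt d)$ voters
  of $R$ takes our type out of $Z'$. Hence $g_0\ge a-2B\sqrt d>0$.

  All the members of $\calG$ in this fiber have $g_0\le g\le g_1$. If
  $g_0\le g\le\min(g_1,g_0+j-1)$, then $\omega_g$ is $j$-critical, because
  $S'_t(\omega_g)-\kappa j\le S'_t(\omega_{g_0-1})$ for all $t\in I$. For
  each $i\ge g_0$, log-concavity and~\eqref{eq:bin} give:
  \[
    \Pr[g=i\mid g\ge i]\ge\Pr\bigl[g=\lfloor a-2B\sqrt d\rfloor\bigr]
    \ge\zeta,\qquad\text{where }\zeta=d^{-1/2}\exp(-O(\ell^{-21})).
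  \]
  Thus $\Pr[g<g_0+j\mid g\ge g_0]\ge1-(1-\zeta)^j\ge j\zeta/2$. So, if
  $g_1\ge g_0+j-1$, then the probability of the $j$-critical types in the
  fiber is at least $j\zeta/2$ times that of $\calG$. If $g_1<g_0+j-1$,
  then all the members of $\calG$ in the fiber are $j$-critical. Summing
  over the fibers, we get measure at least $j\zeta\mu(\calG)/4$, which
  suffices.
\end{proof}

The next lemma is the heart of the proof. Its second case will be used in
Section~\ref{sec:noise}.

\begin{lemma}\label{lem:amp}
  Let $x>0$ and suppose that either (i) $x=|W'_s\setminus W|/k$, or (ii)
  $E'$ is the smaller election and $x=\eps$. Then:
  \[
    \mu(Z'_{s+5L}\setminus Z)+\mu(Z_{s+5L}\setminus Z')\ge
    \exp(-\ell^{-23})\min(\sqrt x,x\sqrt d)/\alpha.
  \]
\end{lemma}
\begin{proof}
  We arrange the types into fibers $(\omega_y)_y$ so that increasing $y$
  by one has three effects. It changes no score in the first run, it
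  raises no score in the second run, and it lowers $S'_t$ by at least
  $\kappa$ for each $t\in I$.

  In case (i), Lemma~\ref{lem:voters}(b) gives a set $Q\subseteq V^*$, with
  $cxn\le|Q|\le|U|/2$, of voters who approve a member of
  $W'_s\setminus W$ in $E'$ and no member of $W$ in $E$. This set is
  disjoint from $U$ and $R$, and $|Q|\ge cd$ because $x\ge1/k$. A fiber
  specifies $A$, the label, $F\setminus(U\cup Q)$, the number
  $G=|F\cap(U\cup Q)|$, and random orders of $Q\setminus A$ and
  $U\setminus A$. Let $q$ and $u$ be the sizes of the last two sets. In
  $\omega_y$, the first $y$ voters of $Q\setminus A$ and the first $G-y$
  voters of $U\setminus A$ are firm. Here $y$ is hypergeometric, with mean
  $a=Gq/(q+u)$.

  In case (ii), a fiber specifies the label, $F\setminus U$,
  $A\setminus U$, the set $(F\cup A)\cap U$, whose size we call $G$, and a
  random order of this set. In $\omega_y$, its first $y$ voters are loose
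  and the others are firm. Here $y$ is binomial, with mean
  $a=\Theta(\eps G)$.

  We call a fiber \emph{regular} if $G$ is within a factor of two of its
  mean, which is $\Theta(d)$, and, in case (i), also $q\ge|Q|/2$ and
  $u\ge|U|/2$. The other fibers are negligible. In a regular fiber we have
  $c_1xd\le a\le G/2$, for a constant $c_1\le1/4$. We set
  $j=\lceil\sqrt{c_1xd}\,\rceil$ and $B=\ell^{-10}$, and we let $\calT$
  consist of those types in regular fibers that have
  $y\le a+B(1+\sqrt a)$. This inequality fails with probability at most
  $e^{-cB}$, also conditionally on $\calB$, because $\calB$ is increasing.
  Hence Lemma~\ref{lem:crit} applies to $j$ and $\calT$.

  Let $\omega_y$ be a $j$-critical type in $\calT$. If $\omega_y\notin Z$,
  then $\omega_y\in Z'_{s+5L}\setminus Z$. Otherwise, being confined,
  $\omega_y$ belongs to $Z_{s+5L}$. Then so does $\omega_{y+j}$, which has
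  the same scores in the first run, and by criticality
  $\omega_{y+j}\in Z_{s+5L}\setminus Z'$. It remains to compare the
  probabilities $\pi_y$ and $\pi_{y+j}$ of these two types in their fiber.
  In case (i) we have:
  \[
    \frac{\pi_{i+1}}{\pi_i}=\frac{(G-i)(q-i)}{(i+1)(u-G+i+1)}
    =\frac{a}{i+1}\cdot\frac{G-i}{G-a}\cdot\frac{q-i}{q-a}\cdot
    \frac{u-G+a}{u-G+i+1}.
  \]
  In case (ii) the ratio is the product of the first two factors on the
  right. Each of $G-a$, $q-a$, and $u-G+a$ is at least $M=\max(a,cd)$. Let
  $D=(B+1)(1+\sqrt a)$. As $j\le\lceil\sqrt a\,\rceil$, for $y\le i<y+j$ we
  have $i+1\le a+D$. Further, $D/M=o(1)$ and $jD/M=O(B)$. Consequently:
  \[
    \frac{\pi_{y+j}}{\pi_y}\ge\Bigl(\frac{a}{a+D}\Bigr)^{j}
    \Bigl(1-\frac DM\Bigr)^{3j}\ge e^{-O(B)}\min(1,a).
  \]
  In the last inequality we used that $jD/a=O(B)$ if $a\ge1$, and that
  $j=1$ if $a<1$. The map $y\mapsto y+j$ is injective, so the sum from the
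  statement is at least:
  \[
    e^{-O(B)}\min(1,c_1xd)\cdot\exp(-\ell^{-22})\frac{j}{\alpha\sqrt d}
    \ge\exp(-\ell^{-23})\frac{\min(\sqrt x,x\sqrt d)}{\alpha}.\qedhere
  \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
  Let $x(s)=\max(|W'_s\setminus W|,|W_s\setminus W'|)/k$. If $x=x(s)$ is
  positive, then $x\ge1/k$, so $\sqrt d\ge x^{-\eta/2}$ and
  $\min(\sqrt x,x\sqrt d)\ge x^{1-\eta/2}$. We apply
  Lemma~\ref{lem:amp}(i), exchanging the runs if necessary, and then
  Lemma~\ref{lem:count}. The additive error of the latter is negligible
  because $kx^{1-\eta/2}\ge k^{\eta/2}$. For all $s$ and $L$ as in
  Section~\ref{sec:amp}, we obtain:
  \begin{equation}\label{eq:rec}
    x(s+5L)\ge\exp(-\ell^{-24})\,x(s)^{1-\eta/2}.
  \end{equation}

  Suppose that the runs split by step $s\le(1-\gamma)k$. Let
  $\delta=\min(\ell_0,\gamma/20)$ and $r=\lceil(2/\eta)\ln\ln k\rceil$. We
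  use~\eqref{eq:rec} $r$ times, with $L=\lfloor\delta k/i^2\rfloor$ for
  $i=r,r-1,\dots,1$. The short windows come first, so their large losses
  are damped by the later rounds. We end at a step $s'\le s+\gamma k/2$
  such that:
  \[
    \ln\frac1{x(s')}\le(1-\eta/2)^r\ln k+
    \sum_{i=1}^{\infty}(1-\eta/2)^{i-1}(2i^2/\delta)^{24}.
  \]
  The first term is at most $1$ and the series converges. Hence
  $x(s')\ge\beta$ for a constant $\beta=\beta(\eta,\gamma)>0$. As
  $|W\setminus W'|=|W'\setminus W|$, this proves the first claim.

  For the second one, assume by symmetry that
  $|W'_{s'}\setminus W|\ge\beta k$. We choose a constant
  $0<\rho\le\min(\beta,\rho_0)$ with $\rho^2\le\eta\gamma/4$, and we set
  $\alpha_0=\exp(\rho^{-4}/2)$. Every step of the second run after $s'$ is
  $\rho$-distant from every step of the first run. So, by
  Lemma~\ref{lem:tails}(b), each party satisfies:
  \[
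    \mu(Z'\setminus Z)\ge\mu(Z'\setminus Z'_{s'})-\rho^2/\alpha.
  \]
  We multiply by $\alpha k$, sum over the parties, and apply
  Lemma~\ref{lem:count} on both sides. This gives
  $|W'\setminus W|\ge k-s'-\gamma k/4-o(k)\ge k-s-\gamma k$.
\end{proof}

\section{Robustness Level: Typical Elections}\label{sec:single}

The robustness level of a rule is the largest number of winners that one
operation can replace, maximized over all elections. For the greedy rules
it is $k$~\cite{fgk22}. We show that, if there are not too many voters,
almost every election from our model attains this value up to a constant
factor.

\begin{theorem}\label{thm:single}
  For every $\eta$ and every $\gamma\in(0,1)$ there are $\beta>0$ and
  $\alpha_0$ such that the following holds for GreedyCC, GreedyPAV, and
  Phragm\'en. With high probability, an election from an $\eta$-block
  model with $n=o(k^3)$ has $\Omega(kn/\sqrt d)$ missing approvals such
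  that adding any one of them replaces at least $\beta k$ winners, and at
  least $(1-\gamma)k$ winners if each party has at least $\alpha_0k$
  candidates.
\end{theorem}
\begin{proof}
  We use Theorem~\ref{thm:main} with $\gamma/2$ in place of $\gamma$.
  First, we claim that with high probability its conclusion holds for all
  single additions at once. Consider \textsc{Add} noise of level $k/(nm)$.
  If some single addition to $E$ violates the conclusion, then with
  probability at least $1/(4nm)$ the noise performs exactly this addition.
  Hence such elections have probability at most
  $4nm\exp(-k^{\eta/10})=o(1)$.

  Let $L=\lfloor k\min(\ell_0,\gamma/10)\rfloor$. It now suffices to find
  $\Omega(kn/\sqrt d)$ additions that make the runs split by step $5L$. To
  this end, we use the results of the previous section with $\eps=0$ and
  $s=0$, so that $Z'=Z$. Let $\calL$ be the set of types outside $Z$ that
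  enter $Z_{5L}$ upon gaining one supporter from $V_0$.

  We apply Lemma~\ref{lem:crit} with $j=1$, letting $\calT$ consist of the
  types for which $|F\cap U|$ is at least half of its mean. Removing one
  voter of $U$ from a $1$-critical type in $\calT$ gives a type in $\calL$,
  and it lowers the probability within the fiber for $U$ by a factor of
  at most three. So, with high probability, some party has
  $\mu(\calL)\ge c/(\alpha\sqrt d)$.

  Now we condition on the sequence of the winners and on their types,
  which determine $Z$, $V_0$, and $\calL$. The other candidates' types are
  then independent, each distributed as its party's $\mu$ conditioned on
  avoiding $Z$. Thus the number of our party's candidates with types in
  $\calL$ is binomial, with mean $\Omega(k/\sqrt d)$. This tends to
  infinity because $n=o(k^3)$, so with high probability there are
  $\Omega(k/\sqrt d)$ such candidates.

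  With high probability every candidate has $O(d)$ supporters, so each of
  these candidates is not approved by $\Omega(n)$ voters from $V_0$. If we
  add one such approval, then the run proceeds as before until the
  candidate is elected, which happens by step $5L$. As the candidate is not
  in $W$, the runs split by step $5L$.
\end{proof}

In particular, if $m=O(k)$ and $n=o(k^3)$, then an approval added
\emph{uniformly at random} replaces $\Omega(k/\sqrt d)$ winners in
expectation. For $n=k^{1.02}$ this is $\Omega(k^{0.99})$.

\section{Robustness to Random Noise}\label{sec:noise}

Let us move on to the question that Faliszewski et al.~\cite{fgk22}
studied experimentally. Here we need no upper bound on the number of
voters.

\begin{theorem}\label{thm:noise}
  For every $\eta$ and every $\gamma\in(0,1)$ there are $\beta>0$ and
  $\alpha_0$ such that the following holds for GreedyCC, GreedyPAV, and
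  Phragm\'en. In an $\eta$-block model, consider \textsc{Add} or
  \textsc{Remove} noise of level $\eps\le\eta$, where:
  \[
    k\min(\sqrt\eps,\eps\sqrt d)\to\infty.
  \]
  With high probability, the noise replaces at least $\beta k$ winners,
  and at least $(1-\gamma)k$ winners if each party has at least
  $\alpha_0k$ candidates.
\end{theorem}
\begin{proof}
  Let $L$ be as in the previous proof. By Theorem~\ref{thm:main}, used
  with $\gamma/2$, it suffices to show that with high probability the runs
  split by step $5L$. We name the elections so that $E'$ is the smaller
  one, and we apply Lemma~\ref{lem:amp}(ii) with $s=0$. With high
  probability, for some party one of the sets $Z'_{5L}\setminus Z$ and
  $Z_{5L}\setminus Z'$ has measure at least $z/(\alpha k)$, where
  $z=ck\min(\sqrt\eps,\eps\sqrt d)\to\infty$.

  If the runs do not split by step $5L$, then no candidate has a type in
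  this set. This means that one of the at most $2/\eta$ sweeps from the
  proof of Lemma~\ref{lem:count}, right after completing the run that it
  executes first, covers measure $z/(\alpha k)$ without revealing anyone.
  At least $\alpha k/2$ candidates of the party are unrevealed at that
  moment, so for each sweep this has probability at most $e^{-z/2}=o(1)$.
\end{proof}

For AV, the same expression bounds the entire effect of the noise.

\begin{proposition}\label{prop:av}
  In an $\eta$-block model with one group and one party, \textsc{Add} or
  \textsc{Remove} noise of level $\eps\le\eta$ replaces
  $O(m\min(\sqrt\eps,\eps\sqrt d))$ winners of AV in expectation.
\end{proposition}
\begin{proof}
  Let the \emph{key} of a candidate be $|F|$ plus its label. AV ranks the
  candidates by their keys in the smaller election, and by their keys plus
  $|A|$ in the larger one. Let the \emph{shift} of a candidate be
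  $\bigl||A|-a\bigr|$, where $a=0$ if $\eps d<1$ and $a=\Ex|A|$ otherwise.
  The expected shift is $O(\min(\eps d,\sqrt{\eps d}))$.

  We pair the candidates who leave the committee with those who enter it.
  In each pair, the keys differ by at most the sum of the shifts. Further,
  for either member of the pair, the $k$-th largest key among all the
  other candidates lies weakly between the keys of the pair. Hence one
  member has a key within twice its own shift of this number, and the
  number is independent of its type.

  Given $A$ with $|A|\le n/2$, the key has density $O(d^{-1/2})$. By
  Markov's inequality, $\Pr[|A|>n/2]=O(\eps/k)$. So each candidate has the
  above property with probability $O(\min(\sqrt\eps,\eps\sqrt d))$.
\end{proof}

For example, consider impartial culture with $m=10k$, $n\ge k^3$, and
approval probability $1/k$. Noise of level $(\ln k)^2/k^2$ replaces
$O(\ln k)$ winners of AV in expectation, but with high probability it
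replaces $\Omega(k)$ winners of each of the greedy rules.

\section{Summary}

We have shown that the fragility of GreedyCC, GreedyPAV, and Phragm\'en
does not require carefully built examples. In block models with approval
probabilities of order $1/k$, these rules amplify a single early
disagreement to a constant fraction of the committee. As a consequence,
both vanishing noise and, for $n=o(k^3)$, a single added approval have an
effect of the worst-case order.

We do not claim that the conditions on $n$ and $\eps$ in
Theorems~\ref{thm:single} and~\ref{thm:noise} are necessary. Our proof
ignores perturbations that at first only reorder the winners, and these
may start avalanches too. We also leave open the case of $n=k^{1+o(1)}$
voters and the case of constant approval probabilities, which includes
the resampling model used in~\cite{fgk22} with its parameters held fixed.

\appendix

\section{Proof of Lemma~\ref{lem:voters}}

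\begin{proof}
  For part (a), we fix candidate sets $Y\subseteq X$ with $|X|\le2k$ and
  $|Y|\ge k^{1-\eta/2}$, and we define $V_0$ and $V(Y)$ with $X$ in place
  of $W\cup W'$. Their sizes are binomial, with means $\Omega(n)$ and
  $\Omega(|Y|d)$. Each falls below half of its mean with probability
  $\exp(-\Omega(k^{1+\eta/2}))$, and there are only $\exp(O(k\ln k))$
  choices of $X$ and $Y$.

  For part (b), we fix a nonempty set $P$ of at most $k$ candidates. Let
  $W^P$ be the committee elected in $E$ after deleting $P$, and let $U_P$
  consist of the voters from $V^*$ who approve no member of $W^P$ in $E$.
  On the event from part (a), which covers all the sets $X$, we have
  $|U_P|\ge cn$. The set $U_P$ is independent of the types of the members
  of $P$, and each voter independently approves a member of $P$ in $E'$
  with probability $\Omega(|P|/k)$. So, for a small constant $c'>0$, the
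  probability that $|U_P|\ge cn$ but fewer than $c'|P|d$ voters from $U_P$
  do so is $\exp(-\Omega(|P|d))$. There are at most $m^i$ sets of size $i$,
  so a union bound applies. If $P\cap W=\emptyset$, then $W^P=W$, and the
  claim follows.

  For part (c), consider a candidate with supporter set $N$, and let $p_v$
  be the probability that $v\in N$. Let $y(v)$ be the loads before step
  $t$ in the run without this candidate; they are independent of $N$.
  Except with probability $\exp(-\Omega(\sqrt d))$, for all the candidates
  and steps we have:
  \[
    \Bigl||N|-\sum_vp_v\Bigr|\le d^{3/4}\qquad\text{and}\qquad
    \Bigl|\sum_{v\in N}y(v)-\sum_vp_vy(v)\Bigr|\le d^{3/4}\max_vy(v).
  \]
  If the candidate is not in $W_{t-1}$, then $y=y_t$. So, just before the
  $t$-th purchase, its supporters own $M(t)\pm2d^{3/4}T_t$ units of money,
  where:
  \[
    M(t)=\sum_vp_v(T_t-y_t(v))=\Theta\bigl(dT_t-(t-1)/k\bigr)
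  \]
  depends only on its party. They own at most one unit, which gives
  $T_t=O(1/d)$. Also $T_t\ge T_1=\Omega(1/d)$, since every candidate has
  $O(d)$ supporters.

  Each party always has an unelected candidate. Hence
  $M(t)\le1+O(d^{-1/4})$ for every party, and $M(t)\ge1-O(d^{-1/4})$ for
  the party of the $t$-th winner. Loads never decrease and their sum grows
  by one in each step, so for $i<t$ we have:
  \[
    M(t)-M(i)=\Theta(d)\,(T_t-T_i)-\Theta((t-i)/k).
  \]
  The left-hand side is at most $O(d^{-1/4})$ for the party of the $i$-th
  winner, and at least $-O(d^{-1/4})$ for the party of the $t$-th one. As
  $d^{-1/4}\le k^{-\eta/4}=o((t-i)/k)$, we get both bounds on $T_t-T_i$.
\end{proof}

\section{Proof of Lemma~\ref{lem:tails}}

We use two known results:
\begin{enumerate}
\item Klein and Rio~\cite[Theorem~1.1]{kr}. Let $\xi_v$ be independent
  random variables and let $X^*$ be the maximum of finitely many sums
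  $\sum_vf_v(\xi_v)$. Suppose that all the terms are centered and bounded
  in absolute value by $\delta$, and that each sum has variance at most
  $\sigma^2$. Then for $b\ge0$ we have
  $\Pr[X^*\ge\Ex X^*+b]\le
  \exp\bigl(-b^2/(2\sigma^2+4\delta\,\Ex X^*+3\delta b)\bigr)$.
\item Cram\'er and Feller~\cite{fel}. A sum of independent centered
  variables, each bounded in absolute value by $1$, with total variance
  $\sigma^2\to\infty$, exceeds $b\sigma$ with probability
  $(1+o(1))(1-\Phi(b))$, uniformly for $-5\le b\le o(\sigma^{1/3})$. Here
  $\Phi$ is the standard normal distribution function.
\end{enumerate}

\begin{proof}
  In this proof, $t$ and $r$ range over the $2k$ steps of both runs. Each
  score has variance $\Theta(d)$ under $\mu$, because the weights are in
  $[0,1]$ and are equal to $1$ on $V_0$. Let $X_t$ be the score at step
  $t$, normalized to have mean zero and variance one.

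  \emph{The maximum.} We claim that $\Ex\max_t|X_t|=O(1)$. Let $(f_i)$ be
  a pointwise monotone sequence of functions from the voters to $[0,1]$,
  and let $N$ be the supporter set of a fresh type in one of the
  elections. We symmetrize with an independent copy of $N$ and condition on
  the symmetric difference of the two sets, whose size $z$ has mean $O(d)$.
  This leaves sums of $z$ values of $f_i$ with independent random signs.
  On these $z$ voters, monotonicity gives
  $\|f_i-f_j\|_2^2\le|\sum f_i-\sum f_j|$. So the sequence is covered by
  $1+z/\tau^2$ balls of radius $\tau$, and Dudley's entropy
  bound~\cite[Section~13.1]{blm} shows that the expected maximum is
  $O(\sqrt z)$. Hence the centered sums $\sum_{v\in N}f_i(v)$ have expected
  maximum absolute value $O(\sqrt d)$.

  For GreedyCC and GreedyPAV, the weights in each run form such a
  sequence. For Phragm\'en we have $w_i=1-(T_k/T_i)(y_i/T_k)$, where
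  $(y_i/T_k)$ is such a sequence and $T_k/T_i=O(1)$. This proves the claim.

  Now let $X^*$ be a maximum of some of the variables $X_t$, or of some of
  the sums $X_t+X_r$, all with variance at most $\sigma^2\in[1,4]$. The
  inequality of Klein and Rio, with $\delta=O(d^{-1/2})$, gives a constant
  $K$ such that:
  \begin{equation}\label{eq:kr}
    \Pr[X^*\ge K+b]\le2\exp(-b^2/(2\sigma^2))
    \qquad\text{for }0\le b\le\ln k.
  \end{equation}
  Note that $h=O(\sqrt{\ln k})$, so this range of $b$ suffices below.

  \emph{The thresholds.} We have $1-\Phi(h-5)\ge1.6/\alpha$. Indeed, for
  $h\le4$ the left-hand side exceeds $0.8$, while $\alpha\ge2$. For $h>4$
  it is at least $(2\pi)^{-1/2}e^{-(h-2)^2/2}=(2\pi)^{-1/2}e^{2h-2}/\alpha$.
  So, by the Cram\'er--Feller theorem, $\Pr[X_t>h-5]\ge1.5/\alpha$. On the
  other hand, by Lemma~\ref{lem:count}, the types that qualify at step $t$
  have measure at most $(1+o(1))/\alpha$. Hence every normalized threshold
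  is at least $h-5$.

  \emph{Part (a).} A type with margin above $B\sqrt d$ has
  $\max_tX_t\ge h-5+cB$. If $B_0$ is large enough, then by~\eqref{eq:kr}
  this has probability at most
  $2\exp(-(h+cB/2)^2/2)\le2e^{-c^2B^2/8}/\alpha$, as required.

  \emph{Part (b).} Let $Y$ be a set of at least $\rho k$ candidates who are
  elected before step $t$ but not before step $r$. As $h\ge\rho^{-2}$, we
  have $\rho\ge k^{-\eta/2}$, so $|V(Y)|\ge c\rho n$. We write $X_t$ and
  $X_r$ as linear combinations of the normalized approval indicators of the
  voters, with nonnegative unit coefficient vectors $a$ and $\tilde a$.
  Their correlation is at most
  $\langle a,\tilde a\rangle=1-\|a-\tilde a\|_2^2/2$.

  On $V_0$, these two vectors take constant values $\lambda$ and
  $\tilde\lambda$, both of order $n^{-1/2}$. On $V(Y)$, we have
  $a_v\le(1-\kappa)\lambda$ and $\tilde a_v=\tilde\lambda$. Thus
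  $|a_v-\tilde a_v|\ge\kappa\lambda/2$ either throughout $V_0$ or
  throughout $V(Y)$. It follows that $\|a-\tilde a\|_2^2\ge c\rho$, so
  $X_t+X_r$ has variance at most $4-c\rho$.

  A type that qualifies at both steps has $X_t+X_r\ge2h-10$. We
  apply~\eqref{eq:kr} to the maximum over all $\rho$-distant pairs, and
  find that the measure in question is at most:
  \[
    2\exp\Bigl(-\frac{(2h-10-K)^2}{2(4-c\rho)}\Bigr)
    \le\frac2\alpha\exp\bigl(O(h)-c\rho h^2/8\bigr).
  \]
  If $h\ge\rho^{-2}$ and $\rho_0$ is small enough, then this is at most
  $2e^{-h}/\alpha\le\rho^2/\alpha$.
\end{proof}

\end{document}
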